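# Limits of Exact Learning of Primitive Formal Ordered Tree Systems Having Only One Fact

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A primitive formal ordered tree system (pFOTS) is a logic program that generates ordered trees. Uchida et al. showed that one rule over a fixed background pFOTS program with one predicate symbol and at least two facts is learnable from a positive example with $n$ vertices and $O(n^2)$ membership queries. They left open the case of one fact. We give three results for that case, all with one predicate symbol and unlabeled trees. For a background program that generates all but six of the trees with a distinguished leaf, $2^{\Omega(n)}$ membership queries are necessary. For another fixed program, no algorithm learns from one positive example and any finite number of membership queries. For a program that generates every tree with every choice of distinguished leaf, $O(n^2)$ membership queries suffice, as Uchida et al. conjectured with a polynomial bound.

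## 1. Introduction

A formal graph system [1] is a logic program whose terms are graph patterns. Uchida, Matsumoto, Shoudai, Suzuki and Miyahara [2] introduced a subclass for ordered trees, the *primitive formal ordered tree systems* (pFOTS), and studied it in Angluin's query learning model [3]. The learner knows a fixed background program $\Gamma$. It must identify the language of one additional rule from one positive example and membership queries.

By Theorem 1 of [2], $O(n^2)$ queries suffice if $\Gamma$ has one predicate symbol and at least two facts, where $n$ is the number of vertices of the example. The second fact allows the learner to recognize a variable by changing an edge label. Section 6 of [2] leaves open the learnability with only one fact per predicate symbol. Section 5 of [2] conjectures that polynomially many queries suffice when $\Gamma$ generates all ordered trees over one edge label.

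We show that the second fact cannot be dispensed with. Our three theorems concern programs with one predicate symbol and one fact, over unlabeled trees. Such a program generates *pointed trees*, that is, trees with a distinguished leaf at which a subtree is attached during substitution.

First, we construct a program $\Gamma_1$ that generates every pointed tree except six, each with at most five edges. For infinitely many $n$, every learner for $\Gamma_1$ needs at least $2^{(n+1)/10}-1$ membership queries (Theorem 1). The bound does not depend on computational power, and it remains exponential for randomized learners.

Second, we construct a fixed program $\Gamma_2$ for which no computable function of $n$ bounds the size of the queries that a learner needs. Hence there is no learning algorithm for $\Gamma_2$, whatever number of membership queries is allowed (Theorem 2).

Third, we show that $O(n^2)$ queries suffice when no pointed tree is omitted (Theorem 3). For one predicate symbol, this decides the conjecture of [2] under both readings of its hypothesis. It is true if every tree is generated with every choice of distinguished leaf. It is false if the distinguished leaf is disregarded, because $\Gamma_1$ then generates all trees.

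For string patterns, learning from one positive example and queries was studied by Marron [4] and by Matsumoto and Shinohara [5]. After [2], Matsumoto et al. [6] obtained a linear query bound for regular patterns, whose variables range over all nonempty strings. Suzuki et al. [7] treated term tree patterns with one edge label in learning from positive data, including the difficulty that different patterns can define the same language. On the negative side, Nowotka and Wiedenhöft [8] proved that equivalence is undecidable for erasing patterns with regular constraints. Their patterns may repeat variables, whereas ours are linear and all variables range over one fixed language. We use two classical tools: Angluin's adversary argument [3] and Hartmanis's language of invalid computations [9].

Section 2 fixes the notation. Sections 3, 4 and 5 prove the three theorems, and Sect. 6 compares them with the hypotheses of [2].

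## 2. Preliminaries

### 2.1 Term Tree Patterns

Trees are rooted and ordered. Unless stated otherwise, there is one edge label, and vertex labels serve only as the pointers of [2], which mark the root and the distinguished leaf. We therefore omit all labels.

A *branch* is an edge leaving the root together with the subtree below it. We write a tree as the sequence of its branches and call their number its *width*. The one-vertex tree is the empty sequence $\varepsilon$. The branch with subtree $G$ is written $\langle G\rangle$. We call $\circ=\langle\varepsilon\rangle$ a *leaf branch*. For example, $\langle\circ\circ\rangle\circ$ has width two, and the first child of its root has two children.

A *pattern*, called a linear term tree pattern in [2], is a tree in which some edges are *variables*, all with distinct variable labels. The other edges are *constant*. For a variable edge we write $[G]$ instead of $\langle G\rangle$, and we put $x=[\varepsilon]$. Different occurrences of $x$ denote different variables. Making all edges constant gives the *underlying tree* of the pattern.

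A *pointed* tree or pattern has one distinguished non-root leaf, the *port*, where we write $\bullet$. Let $\mathcal K$ be the set of all pointed trees. For $C\in\mathcal K$, let $C(G)$ be the result of writing $G$ in place of $\bullet$.

**Definition 1:** Let $K\subseteq\mathcal K$. A *$K$-instance* of a pattern, pointed or not, is obtained by replacing every variable $[G]$, from the inside outward, by $C(G)$. Here $C\in K$ is chosen independently for each variable.

### 2.2 pFOTS Programs Having Only One Fact

With one predicate symbol $p$, a primitive rule is determined by its head, since the body contains one $p$-atom for each variable. The definitions of [2] thus take the following form.

**Definition 2:** A *head* is a pointed pattern with at least two edges, at least one of which is a variable. A *one-fact program* $\Gamma$ consists of the fact $\langle\bullet\rangle$ and finitely many heads. Its language $K(\Gamma)$ is the least set $K$ containing $\langle\bullet\rangle$ and all $K$-instances of these heads.

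The set $K(\Gamma)$ is $L(\Gamma,p)$ in the notation of [2]. For a pattern $t$, let $L(t)$ be the set of its $K(\Gamma)$-instances. The program will be clear from the context.

The *targets* are the patterns with at least two edges and at least one variable, together with the single constant edge. If $\alpha$ is the rule with head $r(t)$, then $L(t)=L(\Gamma\cup\{\alpha\},r)$.

We have $L(tt')=L(t)L(t')$, and the underlying tree of $t$ is the unique smallest member of $L(t)$. An instance of a head is larger than each pointed tree substituted into it. Hence $K(\Gamma)$ can be computed size by size, and membership in $L(t)$ is decidable.

### 2.3 Query Learning Model

A *learner* for $\Gamma$ receives a tree in $L(t)$, for an unknown target $t$. It asks finitely many membership queries about $L(t)$ and outputs a target with the same language. It must succeed for every target and every positive example. We do not require a learner to be computable. A computable learner is a *learning algorithm*.

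The next lemma is the adversary argument of [3], applied to complements.

**Lemma 1:** Suppose that $N$ targets have a common positive example and have languages $W\setminus E_1,\dots,W\setminus E_N$, where the $E_i$ are nonempty, pairwise disjoint subsets of $W$. Given that example, a possibly randomized strategy asking at most $q$ queries identifies a uniformly chosen one of these targets with probability at most $(q+1)/N$. In particular, a learner needs at least $N-1$ queries in the worst case.

*Proof.* Fix the random choices, and consider the run in which queries are answered according to $W$. Each answer is wrong for at most one target. All but $q$ of the targets therefore produce this run, and its output is correct for at most one of them. □

## 3. Exponential Lower Bound with a Background Program Omitting Six Trees

### 3.1 Construction of the Program

Put

$$A_1=\langle\circ\rangle,\quad A_2=\langle\langle\circ\rangle\rangle,\quad A_3=\langle\circ\circ\rangle,\quad P_1=\langle\bullet\rangle,\quad P_2=\langle\langle\bullet\rangle\rangle,$$

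$$F=\{P_1A_2,\ A_1P_1,\ A_1P_2,\ P_1A_3,\ P_2A_3,\ A_2P_1\}.$$

Every member of $F$ has width two and at most five edges. Call a head *safe* if none of its $\mathcal K$-instances belongs to $F$. Let $\Gamma_1$ consist of the fact and all safe heads with at most eight edges.

**Lemma 2:** Every nonempty tree equals $C(\varepsilon)$ for some $C\in\mathcal K\setminus F$. Moreover, $K(\Gamma_1)=\mathcal K\setminus F$.

*Proof.* Choose a port in the first branch of the tree. If the result is in $F$, then the second branch has three edges, and a port in that branch gives a pointed tree outside $F$. This proves the first statement.

Safety gives $K(\Gamma_1)\subseteq\mathcal K\setminus F$. For the converse, take $C\notin F$ and use induction on its number of edges. If $C$ has one edge, it is the fact.

Suppose that $C$ has between two and five edges. Make the edge entering the port a variable. Then $C$ is an instance of the resulting head, and it suffices to show that this head is safe.

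Assume that it has an instance $C'\in F$. If $C$ had width one, the variable would not leave the root, and $C'$ would have width one. Since substitution never decreases the width, both $C$ and $C'$ have width two. They differ only in the branch containing the port, which is larger in $C'$. That branch is therefore $P_1$ in $C$ and $P_2$ in $C'$. But replacing $P_2$ by $P_1$ in a member of $F$ gives a member of $F$, contrary to $C\notin F$.

Now suppose that $C$ has at least six edges. We describe $C$ by a pattern in which each $x$ stands for a nonempty tree and $[\bullet]$ stands for a pointed tree of width one. Start with $U[\bullet]U'$, where $U,U'\in\{\varepsilon,x\}$. While the pattern has at most five edges, some variable stands for more than one edge. Refine that variable by the appropriate step among

$$x\to xx,\qquad x\to\langle x\rangle,\qquad [\bullet]\to\langle U[\bullet]U'\rangle\quad(U,U'\in\{\varepsilon,x\}).$$

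Each step adds between one and three edges. We end with a head of six to eight edges, which is safe because of its size. Its variables stand for trees smaller than $C$. By the first statement, and because $F$ has no member of width one, all the required substitutions can be chosen outside $F$. The induction hypothesis gives $C\in K(\Gamma_1)$. □

Call the trees $A_1A_2$, $A_2A_3$ and $A_1A_3$ the *ascending pairs*.

**Lemma 3:** Over $\Gamma_1$, the language $L(\langle x\rangle)$ consists of all non-leaf branches. The language $L([x])$ consists of all trees having a non-leaf branch, except the ascending pairs.

*Proof.* By Lemma 2, $L(x)$ is the set of all nonempty trees. This gives the first statement. It also shows that $T\in L([x])$ exactly when $T=C(G)$ for some $C\notin F$ and $G\ne\varepsilon$. In other words, cutting $T$ at some non-root inner vertex must leave a pointed tree outside $F$.

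Let $T$ have a non-leaf branch. Any cut works unless $T=BB'$ for two non-leaf branches $B$ and $B'$. In that case, cutting at the children of the root leaves $P_1B'$ and $BP_1$. Both are in $F$ only if $B\in\{A_1,A_2\}$ and $B'\in\{A_2,A_3\}$. The tree $A_2A_2$ has the further cut $P_2A_2\notin F$. The other three trees are the ascending pairs, and all their cuts are in $F$. □

### 3.2 Lower Bound on the Number of Membership Queries

We use targets with $m$ branches and examine trees with $m+1$ branches. Some variable must then absorb two adjacent branches. Since ascending runs are short, a query can block all the variables only if it guesses the position of every constant edge.

**Theorem 1:** Let $k\ge1$ and $n=10k-1$. There is a positive example with $n$ vertices on which every learner for $\Gamma_1$ needs at least $2^k-1$ membership queries in the worst case. A randomized learner with success probability at least $1/2$ needs at least $2^{k-1}-1$.

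*Proof.* Put $m=5k-1$. For a tree $T$ with exactly $m+1$ non-leaf branches $B_1,\dots,B_{m+1}$, and any number of leaf branches, let

$$\mathrm{Asc}(T)=\{\,i : B_iB_{i+1}\text{ is an ascending pair}\,\}.$$

This set never contains three consecutive integers.

Let $u_0=A_1A_2\,A_1A_2A_3$ and $u_1=A_1A_2A_3\,A_1A_2$. For $s\in\{0,1\}^k$, put $T_s=u_{s_1}\cdots u_{s_k}$ and $S_s=\mathrm{Asc}(T_s)$. The $2^k$ sets $S_s$ are distinct and have the following property.

(∗) Both $1$ and $m$ belong to $S_s$. If $1<i<m$ and $i\notin S_s$, then $i-1,i+1\in S_s$.

Define the target $t_s=\tau_1\cdots\tau_m$ by $\tau_i=[x]$ for $i\in S_s$ and $\tau_i=\langle x\rangle$ otherwise. All these targets have the positive example $A_1^m$, which has $2m+1=n$ vertices.

Let $W$ be the set of trees with at least $m$ non-leaf branches. Then $L(t_s)\subseteq W$. Put $E_s=W\setminus L(t_s)$.

*The sets $E_s$ are pairwise disjoint.* Let $T\in E_s$ have $N$ non-leaf branches, and take any $i\in S_s$. Divide $T$ into $m$ consecutive pieces so that piece $i$ has $N-m+1$ non-leaf branches and every other piece has one. By (∗), each boundary between pieces, and each end of $T$, is adjacent to a piece indexed by $S_s$. We can therefore place all leaf branches in pieces indexed by $S_s$.

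By Lemma 3, piece $j$ belongs to $L(\tau_j)$ for every $j\ne i$. Since $T\notin L(t_s)$, piece $i$ is an ascending pair. Thus $N=m+1$ and $i\in\mathrm{Asc}(T)$.

This proves $S_s\subseteq\mathrm{Asc}(T)$. By (∗), any larger subset of $\{1,\dots,m\}$ contains three consecutive integers. Hence $S_s=\mathrm{Asc}(T)$, and $T$ determines $s$.

*Each $E_s$ is nonempty.* In any division of $T_s$ into $m$ nonempty pieces, some piece $i$ consists of branches $i$ and $i+1$. If $i\notin S_s$, this piece is too wide for $\langle x\rangle$. If $i\in S_s$, it is an ascending pair. So $T_s\in E_s$.

Lemma 1 now gives both bounds. □

## 4. A Background Program Admitting No Learning Algorithm

We construct one program for which equality of target languages is undecidable. The program simulates a context-free grammar, using the position of the port to record the nonterminal. The input of a Turing machine is encoded in the target.

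### 4.1 Construction of the Program

Fix a Turing machine $\mathcal M$ whose accepted language is undecidable. A *valid computation* is a word $w_1\#w_2^R\#w_3\#\cdots$ listing the configurations of an accepting run. Each configuration is followed by $\#$, and every second one is reversed. On input $u$, the first configuration is $q_0u$. The words that are not valid computations form a context-free language [9], [10, Sect. 8.6].

Add a new symbol $\diamond$, and call the resulting alphabet $\Delta$. Let $\mathit{Val}$ be the set of words $\diamond w$ such that $w$ is a valid computation. Then $\Delta^+\setminus\mathit{Val}$ is context-free. Fix a grammar for it in Greibach normal form [10], with start symbol $S$. Its productions have the form $j\to c\,j_1\cdots j_l$, where $c\in\Delta$, $l\ge0$, and $j,j_1,\dots,j_l$ are nonterminals.

Identify the symbols of $\Delta$ and the nonterminals with distinct integers $1,\dots,r$. For $1\le j\le r$ and $c\in\Delta$, put

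$$Y_j=\circ^{\,j+1},\qquad X_j=[Y_j],\qquad Z_c=\big\langle\,\langle\circ\rangle\,\langle Y_1\rangle\cdots\langle Y_r\rangle\,\circ^{c}\,\big\rangle .$$

We call the branches $Z_c$ *letters* and write $Z(c_1\cdots c_l)=Z_{c_1}\cdots Z_{c_l}$. Let $Z_{c,j}$ be obtained from $Z_c$ by replacing the initial $\langle\circ\rangle$ by $\langle x\rangle$ and replacing $\langle Y_j\rangle$ by $\langle\bullet\rangle$.

Let $\mathcal U=\{\varepsilon,x,xx\}$, and let $b$ be the largest number of edges in a letter. Define a finite set $\mathcal J$ consisting of:

1. all branches with at most $b$ edges that are not letters;
2. all patterns obtained from a branch with $b+1$ edges by appending a member of $\mathcal U$ to the children of each non-root vertex on its rightmost path.

Every instance of a member of $\mathcal J$ is a single branch that is not a letter. Conversely, every such branch is obtained from a member of $\mathcal J$ by writing smaller trees in place of the appended members of $\mathcal U$. For a branch with more than $b$ edges, take its first $b+1$ edges in preorder.

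The program $\Gamma_2$ consists of the fact and the following heads, for all $U,U'\in\mathcal U$ and $J\in\mathcal J$:

- (H1) $\langle[\bullet]\,U\rangle\,U'$;
- (H2) $[\bullet]\,U\,J\,U'$;
- (H3) $\langle\bullet\rangle\,X_S$;
- (H4) $Z_{c,j}\,X_{j_1}\cdots X_{j_l}$, for each production $j\to c\,j_1\cdots j_l$;
- (H5) $Z_{c,c}$ and $Z_{d,c}\,U$, for all distinct $c,d\in\Delta$.

By induction, every member of $K(\Gamma_2)$ has its port in its first branch.

**Lemma 4:** Let $w\in\Delta^+$.

(a) For a nonterminal $j$, we have $Z(w)\in L(X_j)$ if and only if $j$ derives $w$.

(b) If $w$ begins with $c$, then $Z(w)\in L(X_c)$ if and only if $w=c$.

*Proof.* Substituting $\circ$ for $x$ and $Y_j$ for $\bullet$ turns $Z_{c,j}$ into $Z_c$. Thus the "if" parts follow from (H4), by induction on the derivation, and from (H5).

Conversely, let $Z(w)=C(Y_j)$, where $C\in K(\Gamma_2)$ and $1\le j\le r$. Consider how $C$ was produced.

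- The fact and (H3) would give the first branch $\langle Y_j\rangle$, which is not a letter.
- Head (H2) would also give a branch that is not a letter.
- Head (H1) would place the port in the initial $\langle\circ\rangle$ of the first letter. No vertex there has $j+1\ge2$ children.

So $C$ comes from a head of type (H4) or (H5), beginning with some $Z_{d,i}$. The first branch of $C(Y_j)$ can be a letter only if $i=j$, and then it is $Z_d$.

If $j$ is a nonterminal, the head is of type (H4), and (a) follows by induction on $|w|$. If $j=c$ and $w$ begins with $c$, the head is $Z_{c,c}$, so $w=c$. □

Let $E=\{\circ\,Z(v):v\in\mathit{Val}\}$.

**Lemma 5:**

(a) $L(x)$ is the set of all nonempty trees outside $E$.

(b) $Z_dG\in L(X_c)$ for all distinct $c,d\in\Delta$ and all trees $G$.

(c) The first branch of every member of $L([x])$ belongs to $L(\langle x\rangle)$.

*Proof.* (a) Suppose that $\circ Z(v)=C(\varepsilon)$, where $v\in\Delta^+$ and $C\in K(\Gamma_2)$. Heads (H1), (H4) and (H5) give a non-leaf first branch. Head (H2) gives a later branch that is not a letter. Hence $C$ comes from (H3), and $v\notin\mathit{Val}$ by Lemma 4(a). Thus $L(x)\cap E=\emptyset$.

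For the converse, take a nonempty $G\notin E$ and use induction on its size. Every smaller tree is an instance of a member of $\mathcal U$, since a tree in $E$ splits into $\circ$ and $Z(v)$, both outside $E$.

If the first branch of $G$ is not a leaf, write $G=\langle BG_1\rangle G_2$ with $B$ a branch. Then $B\in L(x)$ by induction, and (H1) applies. If $G=\circ$, use the fact. If $G=\circ G'$ and some branch of $G'$ is not a letter, use (H2). Otherwise $G=\circ Z(w)$ with $w\in\Delta^+\setminus\mathit{Val}$, and (H3) applies by Lemma 4(a).

(b) By (a), every tree is an instance of a member of $\mathcal U$. Apply (H5).

(c) Consider $C(G)$, where $C\in K(\Gamma_2)$ and $G\in L(x)$. We use induction on the derivation of $C$. For the fact and (H3), the first branch is $\langle G\rangle$. For (H1), (H4) and (H5), it is $\langle G'\rangle$, where $G'$ begins with a non-leaf branch. Then $G'\in L(x)$ by (a). For (H2), apply the induction hypothesis to the pointed tree substituted for $[\bullet]$. □

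### 4.2 Nonexistence of a Learning Algorithm

For an input $u$ of $\mathcal M$, write $y=q_0u\#=c_1\cdots c_m$ and define

$$t_u=[x]\;x\;Z_\diamond\,X_{c_1}\cdots X_{c_m},\qquad t'_u=\langle x\rangle\;x\;Z_\diamond\,X_{c_1}\cdots X_{c_m}.$$

These targets have the same underlying tree, and $L(t'_u)\subseteq L(t_u)$.

**Lemma 6:** $L(t_u)\ne L(t'_u)$ if and only if $\mathcal M$ accepts $u$.

*Proof.* Suppose that $\mathcal M$ accepts $u$. Take $v=\diamond yy'\in\mathit{Val}$ and put

$$T=\langle\circ\rangle\,\circ\,Z(v)\,Z(\diamond y).$$

We have $\langle\circ\rangle\circ\in L([x])$ by (H2), $Z(v)\in L(x)$ by Lemma 5(a), and $Z_{c_i}\in L(X_{c_i})$ by Lemma 4(b). Hence $T\in L(t_u)$.

Assume that $T\in L(t'_u)$. Then $\langle x\rangle$ produces exactly the first branch. The constant $Z_\diamond$ of the target is one of the two branches $Z_\diamond$ of $T$. If it is the second, the variable $x$ before it produces $\circ Z(v)\in E$, which is impossible. If it is the first, then $X_{c_1}\cdots X_{c_m}$ produces $Z(yy'\diamond y)$. Applying Lemma 4(b) from left to right shows that each $X_{c_i}$ produces just one letter. But there are more than $m$ letters. Thus $T\notin L(t'_u)$.

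Now suppose that $\mathcal M$ does not accept $u$, and let $T\in L(t_u)$. By Lemma 5(c), we can write

$$T=B\;G\;Z_\diamond\,G_1\cdots G_m,$$

where $B\in L(\langle x\rangle)$, $G\ne\varepsilon$, and $G_i\in L(X_{c_i})$ for all $i$. If $G\notin E$, then $T\in L(t'_u)$ by Lemma 5(a).

Otherwise $G=\circ Z_\diamond Z(w)$ for a valid computation $w$. The word $y$ is not a prefix of $w$, because $u$ is not accepted. Nor is $w$ a proper prefix of $y$, because $w$ contains $\#$. Let $i$ be the first position at which they differ.

Match the initial part $\langle x\rangle\,x\,Z_\diamond$ of $t'_u$ with $B\circ Z_\diamond$. For $j<i$, let $X_{c_j}$ produce the $j$th letter of $Z(w)$. Let $X_{c_i}$ produce everything from the $i$th letter of $Z(w)$ through $G_i$, as Lemma 5(b) permits. For $j>i$, let $X_{c_j}$ produce $G_j$. This shows that $T\in L(t'_u)$. □

**Theorem 2:** For every total computable function $f$ and every learner for $\Gamma_2$, there are a target and a positive example, with some number $n$ of vertices, on which the learner queries a tree with more than $f(n)$ edges. In particular, no learning algorithm for $\Gamma_2$ exists.

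*Proof.* Suppose that all queries of some learner obey the bound $f$. Given $u$, let $n$ be the number of vertices of the underlying tree of $t_u$, and use that tree as the positive example.

If $L(t_u)$ and $L(t'_u)$ agree on all trees with at most $f(n)$ edges, the learner has the same run for both targets. The two languages must then be equal. Checking these finitely many trees therefore decides whether $L(t_u)=L(t'_u)$. By Lemma 6, it decides the language of $\mathcal M$, a contradiction.

Finally, a learning algorithm would obey a computable bound. A target is never larger than its example, so for each $n$ we can list all pairs of a target and a positive example with $n$ vertices. Simulating the algorithm on these pairs gives the size of its largest query. □

## 5. Exact Learning with a Background Program Generating All Pointed Trees

In this section $K(\Gamma)=\mathcal K$. The heads $x[\bullet]$, $[\bullet]x$ and $[[\bullet]]$ give one such program. As in [7], some constant edges behave like variables. We show that seven tests per edge are enough to decide whether an edge can be made a variable.

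An inner vertex with $k$ children has $k+1$ *gaps*: before, between and after its child edges. A gap in a pattern is *open* if it is adjacent to a variable child edge, and *closed* otherwise.

An *embedding* of a pattern $t$ into a tree $T'$ is a vertex map $\phi$ that sends the root to the root and leaves to leaves. For each inner vertex $u$ of $t$, its children must be *matched*, in order, to distinct children of $\phi(u)$, so that:

1. if $v$ is matched to $w$, then $\phi(v)$ lies in the subtree at $w$, and $\phi(v)=w$ when the edge $(u,v)$ is constant;
2. all unmatched children of $\phi(u)$ fall in open gaps.

A substitution gives an embedding. Conversely, an embedding gives a substitution by assigning each unmatched child to an adjacent variable. Thus $T'\in L(t)$ exactly when an embedding exists. The height of $\phi(u)$, measured to its deepest descendant, is at least that of $u$.

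For an edge $e$ of a tree $T$, let $T\{e:=C\}$ be the result of substituting $C$ for $e$. The vertices of $T$ keep their names. Let $\mathcal C$ consist of the seven pointed trees

$$\circ\langle\bullet\rangle,\quad \langle\bullet\rangle\circ,\quad \langle\circ\rangle\langle\bullet\rangle,\quad \langle\bullet\rangle\langle\circ\rangle,\quad \langle\langle\bullet\rangle\rangle,\quad \langle\langle\bullet\rangle\circ\rangle,\quad \langle\circ\langle\bullet\rangle\rangle .$$

**Lemma 7:** Let $T$ be the underlying tree of $t$, and let $e=(u,v)$ be a constant edge of $t$. If $T\{e:=C\}\in L(t)$ for all $C\in\mathcal C$, then making $e$ a variable does not change $L(t)$.

*Proof.* The last three tests insert a vertex $z$ between $u$ and $v$. We use the third and fourth tests only after showing that $v$ is not a leaf. So in every test used, each new vertex other than $z$ has smaller height than $u$ has in $T$.

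We first show that an embedding $\phi$ into such a test tree has $\phi(u)=u$ or, if $z$ exists, $\phi(u)=z$. Let $y_0,\dots,y_d=u$ be the path from the root, and let $P$ be this path extended by $z$ if it exists. We claim that $\phi(y_j)$ lies on $P$, at or below $y_j$.

The claim holds for $j=0$. Assume it for some $j<d$. If $\phi(y_j)$ is below $y_j$, then $\phi(y_{j+1})$ lies in the subtree at $y_{j+1}$. The same is true if $\phi(y_j)=y_j$, since the number of children of $y_j$ is unchanged. Every vertex of that subtree outside $P$ has smaller height than $y_{j+1}$ has in $T$. This proves the claim.

*Step 1: the edge below $v$.* In the first test, $\phi(u)=u$ has an unmatched child. So $u$ has an open gap, and $e$ has a sibling edge.

In the fifth test, $z$ has only one child, so $\phi(u)=u$. Since $e$ is constant, $\phi(v)=z$. Hence $v$ has exactly one child. Call the edge to it $e'$.

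In the sixth test, $\phi(u)=z$ would force $v$ to be the first of exactly two children of $u$. In the seventh, it would force $v$ to be the second. For at least one of these tests, therefore, $\phi(u)=u$ and $\phi(v)=z$. Now $z$ has two children, so $v$ has an open gap. Thus $e'$ is a variable.

*Step 2: the gaps beside $e$.* Suppose that the gap immediately to the left of $e$ is closed. Let $v_1,\dots,v_k$ be the children of $u$, with $v=v_i$. The first and third tests insert a new child just before $v_i$. In both tests $\phi(u)=u$, and exactly one old child $v_g$ is unmatched. There are two possibilities.

- (L) $g<i$. The gap to the left of $v_g$ is open, and each of $v_g,\dots,v_{i-1}$ is matched to the next child in the test tree.
- (R) $g\ge i$. The gap to the right of $v_g$ is open, and each of $v_i,\dots,v_g$ is matched to the preceding child in the test tree.

In the first test the new child is a leaf, so (R) is impossible. By (L), the vertices $v_{i-1},\dots,v_g$ are all leaves. Taking the nearest open gap, we find that $e$ is preceded by an open gap and then $l\ge1$ leaves, whose edges are constant. Symmetrically, if the right gap of $e$ is closed, then $v_{i+1}$ is a leaf with a constant edge.

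In the third test the new child is not a leaf, so (L) is impossible. By (R), $v$ has height one, and its branch at $u$ is $\langle x\rangle$. If the right gap of $e$ were closed, then $g>i$, and the constant leaf $v_{i+1}$ would be matched to the non-leaf $v_i$. So the right gap is open.

Up to reflection, we have shown that either both gaps beside $e$ are open, or $e$ is the top edge of the last branch in a sequence $\circ^l\langle x\rangle$ lying between two open gaps.

*Step 3: equality of the languages.* Let $t^+$ be $t$ with $e$ made a variable. Clearly $L(t)\subseteq L(t^+)$. Take an embedding of $t^+$ into any tree, and move the image of $v$ up to the child $w$ to which $v$ is matched. This is still an embedding, since the only child edge of $v$ is a variable. If both gaps beside $e$ are open in $t$, it is an embedding of $t$.

Otherwise, the $l$ leaves are matched to consecutive leaf children before $w$. Let $w'$ be the first non-leaf child after them, which is at or before $w$. Rematch $\langle x\rangle$ to $w'$, and rematch the $l$ leaves to the $l$ children immediately preceding $w'$. The children left unmatched in this part fall in the two open gaps. We obtain an embedding of $t$. □

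**Algorithm 1**

*Input:* a positive example $T$. *Output:* a target pattern.

1. While some edge of $T$ can be contracted to give a positive example, contract it.
2. For every edge $e$ of $T$ and every $C\in\mathcal C$, query $T\{e:=C\}$.
3. Output $T$, making a variable of each edge that received seven positive answers.

**Theorem 3:** Let $\Gamma$ be a one-fact program with $K(\Gamma)=\mathcal K$. Algorithm 1 identifies every target in polynomial time, using one positive example with $n$ vertices and at most $n^2+7n$ membership queries.

*Proof.* Line 1 is the contraction step of [2] for this program. Let $t$ be the target. If $T\in L(t)$ is larger than $t$, some substituted pointed tree has an edge that does not enter its port. Contracting that edge keeps $T$ in $L(t)$. Line 1 therefore reaches the underlying tree of $t$, after at most $n$ rounds of at most $n$ queries.

Line 2 asks at most $7n$ queries. Every variable of $t$ passes all seven tests. By Lemma 7, the other edges that pass can be made variables one at a time without changing the language. □

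## 6. Discussion

The order of the exponent in Theorem 1 is optimal. An example with $n$ vertices is compatible with only $2^{O(n)}$ targets. A learner that need not be computable can eliminate at least one candidate language with each query. Theorem 2 shows that the trees needed for this may exceed every computable size bound.

Both obstructions disappear when one fact with a new edge label is added to $\Gamma_1$ or $\Gamma_2$. The enlarged programs satisfy the hypothesis of Theorem 1 of [2], so $O(n^2)$ queries suffice for them.

For several predicate symbols, Theorem 2 of [2] assumes the *predicate symbol identifiable condition*: each predicate symbol has two fact labels that no other predicate symbol has together. This cannot be weakened to having two facts per predicate symbol, even on paths.

To see this, write paths as words over $\{a,b\}$ and take the program

$$q\to a\mid b\mid qq,\qquad p_a\to a\mid b\mid b\,q,\qquad p_b\to a\mid b\mid a\,q .$$

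For $m\ge2$, the target $p_{c_1}\cdots p_{c_m}$ generates all words of length at least $m$ except the proper extensions of $c_1\cdots c_m$. Indeed, the variable at the first mismatch can absorb all surplus letters, and without a mismatch each variable produces one letter. With the positive example $a^m$, Lemma 1 gives a lower bound of $2^m-1$ queries.

## 7. Conclusions

We have answered negatively the question of [2] on learning from one positive example and membership queries when each predicate symbol has one fact. With one predicate symbol and unlabeled trees, $O(n^2)$ queries suffice if the background program generates every pointed tree. Omitting six small pointed trees raises the number to $2^{\Theta(n)}$, and another fixed program admits no learning algorithm.

We do not know the least number of omitted pointed trees that forces exponentially many queries. By Theorems 1 and 3, it lies between one and six. Our lower bounds also leave open the query complexity of one-fact programs when equivalence queries are available.
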